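# Convergence of Backfitting for Additive Models with Many Independent Covariates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* additive model, backfitting, local polynomial regression, unimodal kernel, random matrices.

## Abstract

This article studies the backfitting algorithm when the covariates are independent and so numerous that their total degrees of freedom are proportional to the sample size $n$. The kernel $K$ is a symmetric, compactly supported Lipschitz density with $K(0)>0$ and characteristic function $\phi_K$. The design densities are Lipschitz and bounded below, and the bandwidths tend to zero at a common rate no faster than $n^{-1/2+\eta}$, $\eta>0$. For Nadaraya–Watson smoothers, and for local linear smoothers of periodic covariates, the behavior of the algorithm is decided by the sign of $\int\phi_K/(1+\phi_K)^2$. If the integral is nonnegative then, whatever the constant of proportionality, backfitting converges with probability tending to one, at a geometric rate free of $n$. If it is negative, the iterates amplify noise without bound once that constant exceeds an explicit value. The integral is positive for every unimodal kernel in this class and is exactly zero for the uniform kernel. For local linear smoothers on an interval with a unimodal kernel, convergence is proved when the constant is below $1/3$.

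## 1 Introduction

In the additive model, a response is related to $D$ covariates by

$$Y_i=\alpha+m_1(X_{1i})+\dots+m_D(X_{Di})+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The model is commonly fitted with the backfitting algorithm of Buja, Hastie and Tibshirani [3], which sweeps through the covariates and smooths the current partial residuals against each in turn.

Opsomer and Ruppert [12] built a plug-in bandwidth selector around this algorithm. They carried it from two covariates to an arbitrary number by taking the covariates to be independent, but had to postulate that the normal equations remain invertible (their assumption (AS.V)). This raises the question of how many independent covariates backfitting can actually handle. For fixed $D$, the smoothers interact only through small sample correlations. These accumulate, and are no longer a perturbation when the degrees of freedom are of order $n$. With bandwidths of order $n^{-1/5}$, this happens at $D\asymp n^{4/5}$.

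Existing convergence theory does not reach this regime. Buja *et al.* [3] and Ansley and Kohn [1] treat symmetric smoothers with eigenvalues in $[0,1]$. Kernel smoothers are not symmetric, and the popular ones have negative eigenvalues, which Cornillon *et al.* [5] showed to be enough to make boosting diverge. Opsomer and Ruppert [11] and Xia [15] consider $D=2$, and Opsomer [10] gives recursive sufficient conditions for fixed $D$. Mammen *et al.* [9] avoid the difficulty by changing the estimator.

We show that, for Nadaraya–Watson smoothers and for local linear smoothers of periodic covariates, the answer depends on a single integral of the kernel. Under the regularity conditions of Subsection 2.1, all unimodal kernels lie on the stable side of this criterion, so that the total degrees of freedom may be any fixed multiple of $n$. Some bimodal kernels lie on the unstable side, and the uniform kernel lies exactly on the border. For local linear smoothers on an interval the result is partial: it covers unimodal kernels and limiting total degrees of freedom below $n/3$.

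The proof adds the covariates one at a time, as in Opsomer [10], while moving a spectral parameter so that a resolvent is nearly a martingale. The latter device is borrowed from von Soosten and Warzel [13] and Cheng and Montanari [4]. The resulting scalar equation is of the type produced by the $S$-transform of Voiculescu [14]. The function $\ell$ in our stability condition also describes the spectrum of free multiplicative Brownian motion (Biane [2], Driver *et al.* [7]).

Section 2 states the results, Section 3 applies them to particular kernels, and the Appendix contains the proofs.

## 2 Theoretical Properties

### 2.1 The Algorithm

Let $\mathbf S_d$ be the local polynomial smoother matrix of the $d$th covariate, with kernel $K$, bandwidth $h_d$ and degree $p\in\{0,1\}$. Put $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^T/n$ and $\mathbf S_d^*=\mathbf C\mathbf S_d$. Starting from zero, the $k$th sweep computes

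$$\hat{\mathbf m}_d^{(k)}=\mathbf S_d^*\Big(\mathbf Y-\sum_{j<d}\hat{\mathbf m}_j^{(k)}-\sum_{j>d}\hat{\mathbf m}_j^{(k-1)}\Big),\qquad d=1,\dots,D.$$

For complex $w$, let $\mathbf M(w)$ be the block matrix whose $(d,j)$ block is $\mathbf S_d^*$ if $j<d$, $\mathbf I$ if $j=d$, and $w\mathbf S_d^*$ if $j>d$. Then $\mathbf M(1)$ is the matrix of the normal equations. The iteration matrix $\mathbf T$ satisfies

$$\mathbf M(w)=\mathbf M(0)(\mathbf I-w\mathbf T),\qquad \det\mathbf M(0)=1. \tag{2}$$

Define $\mathbf R_k$ by $\mathbf R_k\mathbf Y=\mathbf C\mathbf Y-\sum_d\hat{\mathbf m}_d^{(k)}$. If the errors are uncorrelated with variance $\sigma^2$, the variance part of the Mean Average Squared Error (MASE) after $k$ sweeps is $\sigma^2\|\mathbf I-\mathbf R_k\|_F^2/n$, where $\|\cdot\|_F$ is the Frobenius norm.

We call backfitting *stable* if there are constants $\rho<1$ and $C$ such that, with probability tending to one, the spectral radius of $\mathbf T$ is at most $\rho$ and

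$$n^{-1/2}\|\mathbf R_k-\mathbf R_{k-1}\|_F\le C\rho^k\qquad\text{for all }k\ge1.$$

On this event $\mathbf M(1)$ is invertible, as postulated in [12], and the algorithm converges for every $\mathbf Y$.

The number of covariates, their densities and the bandwidths may all depend on $n$. We make the following assumptions.

**(AS.I)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$, and $K(0)>0$.

**(AS.II)** The $X_{di}$ are mutually independent, and $X_{di}$ has density $f_d$ on $[0,1]$ or, in the *periodic* case, on the circle $\mathbb R/\mathbb Z$. The $f_d$ are uniformly Lipschitz and uniformly bounded away from zero.

**(AS.III)** With $h=\min_d h_d$, the ratio $\max_d h_d/h$ is bounded, $h\to0$, and $h\ge n^{-1/2+\eta}$ for some $\eta>0$. Also, $\sum_d(nh_d)^{-1}\to\gamma\in[0,\infty)$.

**(AS.IV)** Either $p=0$, or $p=1$ and the covariates are periodic.

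We call $\gamma$ the *load*. The total degrees of freedom satisfy $n^{-1}\sum_d\operatorname{tr}\mathbf S_d\to\gamma K(0)$.

### 2.2 A Criterion on the Kernel

Let $\phi_K(\omega)=\int K(u)\cos(\omega u)\,du$, which is integrable under (AS.I). Define a measure $\nu$ on $(-1,1]$ by $\int g\,d\nu=(2\pi)^{-1}\int g(\phi_K(\omega))\,d\omega$. Thus $\int x\,d\nu=K(0)$ and $\int x^2d\nu=R(K)=\int K^2$. The criterion is the sign of

$$J(K)=\int\frac{x}{(1+x)^2}\,d\nu=\frac1{2\pi}\int\frac{\phi_K(\omega)}{(1+\phi_K(\omega))^2}\,d\omega .$$

**Theorem 2.1** *Assume (AS.I)–(AS.IV). If $J(K)\ge0$, backfitting is stable at every load $\gamma$.*

The function $y\mapsto\int x(1+yx)^{-2}d\nu$ decreases strictly from $K(0)$ to $J(K)$ on $[0,1]$. If $J(K)<0$, let $y_*\in(0,1)$ be its zero and put

$$\gamma_*=\operatorname{artanh}(y_*)\Big/\int\frac{x}{1+y_*x}\,d\nu .$$

The denominator equals $y_*\int x^2(1+y_*x)^{-2}d\nu$ and is therefore positive.

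**Theorem 2.2** *Assume (AS.I)–(AS.IV). If $J(K)<0$ and $\gamma>\gamma_*$, there is a $\lambda>1$ such that*

$$\sup_k\ \lambda^{-k}n^{-1/2}\|\mathbf R_k\|_F\to_P\infty .$$

Hence backfitting is stable at all loads if and only if $J(K)\ge0$. Theorem 2.2 shows that the MASE becomes arbitrarily large along the iterations. It does not assert that $\mathbf T$ has an eigenvalue outside the unit disc, or that $\gamma_*$ is the smallest unstable load.

**Theorem 2.3** *If $K$ satisfies (AS.I) and is unimodal, then $J(K)>0$.*

The reason is an identity for the uniform kernel, whose characteristic function is $\operatorname{sinc}\omega=\sin\omega/\omega$. Differentiation shows that

$$\int_0^T\frac{\operatorname{sinc}\omega}{(1+\operatorname{sinc}\omega)^2}\,d\omega=\frac{1-\cos T}{T+\sin T}. \tag{3}$$

The uniform kernel is excluded by (AS.I), but (3) shows that it has $J=0$ as an improper integral. Since $J$ is concave and unimodal kernels are mixtures of uniform ones, it is the extreme case.

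**Corollary 2.1** *Under (AS.I)–(AS.IV), backfitting with a unimodal kernel is stable at every load.*

On an interval, the local linear smoother has negative weights near the end points, and we have less control over its spectrum.

**Theorem 2.4** *Assume (AS.I)–(AS.III), with $p=1$ and covariates on $[0,1]$. If $K$ is unimodal and $\gamma K(0)<1/3$, backfitting is stable.*

We have not determined whether the restriction on $\gamma$ can be removed.

### 2.3 The Generating Function of the Iterates

Let $\mathbf S_{vec}$ be the block column formed by the $\mathbf S_d^*$, and let $\boldsymbol\Sigma=[\mathbf I,\dots,\mathbf I]$. By (2), the rational function

$$\mathbf H(w)=\mathbf C-w\boldsymbol\Sigma\mathbf M(w)^{-1}\mathbf S_{vec}=\mathbf R_0+\sum_{k\ge1}w^k(\mathbf R_k-\mathbf R_{k-1}) \tag{4}$$

generates the iterates, the series being its Taylor expansion at zero.

Let $\Omega=\mathbb C\setminus\{(-\infty,-1]\cup[1,\infty)\}$. For $q\in\Omega\cup\{-1\}$, write

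$$a=1-w,\qquad s=1-q,\qquad z=(w-q)/s,$$

$$\beta=\gamma\int\frac{x\,d\nu}{1-qx},\qquad \chi=\gamma\int\frac{x\,d\nu}{|1-qx|^2},\qquad \kappa=\gamma\int\frac{x^2\,d\nu}{|1-qx|^2},\qquad \tau=|s|^2\kappa .$$

The limit of $\mathbf H(w)$ is described by a root $q$ of

$$\Psi(q,w)\equiv\frac qs-w\beta\int_0^1e^{-a\beta t}\,dt=0. \tag{5}$$

Note that $1-z=a/s$, and that $z=we^{-a\beta}$ at a root. Define

$$\ell(r)=\Big(\int_0^1r^{2t}dt\Big)^{-1}=\frac{\log r^{-2}}{1-r^2},\qquad \Theta=\frac{\tau}{\ell(|z|)},\qquad v=|s|^2\Big(1-|z|^2\int_0^\tau e^{(1-|z|^2)t}dt\Big)^{-1}.$$

The last bracket is positive when $\Theta<1$ and vanishes when $\Theta=1$. Jensen's inequality gives $\ell(r)\le1/r$. Since $|\beta'(q)|\le\kappa$, it follows that at a root

$$|s^2\,\partial_q\Psi-1|=|s^2z\beta'(q)|\le\Theta . \tag{6}$$

Roots with $\Theta<1$ are therefore simple.

Call a compact set $\mathcal Q\subset\Omega$ *admissible* if, for some $C$ and with probability tending to one, $\|(\mathbf I-q\mathbf S_d)^{-1}\|\le C$ for all $d$ and all $q\in\mathcal Q$. Here $\|\cdot\|$ is the operator norm.

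**Theorem 2.5** *Assume (AS.I)–(AS.III). Let $q(w)$ be an analytic solution of (5) near a closed disc $\mathcal D$. Suppose that $\Theta<1$ on $\mathcal D$ and that $q(\mathcal D)$ has an admissible neighborhood. Then, with probability tending to one, $\mathbf M(w)$ is invertible for all $w\in\mathcal D$. Uniformly on $\mathcal D$,*

$$n^{-1}\operatorname{tr}\mathbf H(w)\to_P s,\qquad n^{-1}\|\mathbf H(w)\|_F^2\to_P v .$$

**Theorem 2.6** *Assume (AS.I) and $J(K)\ge0$. For every $\gamma\ge0$, equation (5) has a solution $q(w)\in\Omega$ that is analytic near the closed unit disc and satisfies $\Theta<1$ there. It is continuous in $(w,\gamma)$ and vanishes at $\gamma=0$.*

## 3 Examples

The Epanechnikov, biweight and triangular kernels are unimodal, so that Corollary 2.1 and Theorem 2.4 apply to them. For the Epanechnikov kernel, Theorem 2.4 covers $\gamma<4/9$.

Independence cannot simply be dropped. Suppose that all the $\mathbf S_d^*$ coincide and have a real eigenvalue $\lambda<-1/(D-1)$. On the corresponding $D$-dimensional invariant subspace, $\det\mathbf M(w)$ passes from $1$ at $w=0$ to $(1-\lambda)^{D-1}(1+(D-1)\lambda)<0$ at $w=1$. By (2), the algorithm diverges. Negative eigenvalues can thus defeat backfitting with a bounded number of dependent covariates.

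For an unstable example with independent covariates, note that $x/(1+x)^2\le x-\frac34x^2$ on $(-1,1]$. Hence $J(K)\le K(0)-\frac34R(K)$. The bimodal kernel $K(u)=\frac14(1-u^2)(1+10u^2)$, $|u|\le1$, has $K(0)=1/4$ and $R(K)=181/315$, so that Theorem 2.2 applies.

## A Appendix: Proofs

Throughout, $\dagger$ denotes the conjugate transpose and $C$ is a constant free of $n$, $d$ and $w$. Let $N=n-1$ and $b=1/(nh)$, and let $\mathcal V$ be the space of centered vectors in $\mathbb C^n$. By (AS.III), $n^{-1}\le b\le n^{-1/2-\eta}$ and $Db\le C$.

We use two facts about symmetric unimodal densities (see [6]). Such a density is that of $A\zeta$, with $\zeta$ uniform on $[-1,1]$ and $A>0$ independent of $\zeta$ (Khinchine). The class is closed under convolution (Wintner).

**Lemma A.1** *Assume (AS.I)–(AS.III).*

*(i) Under (AS.IV), every compact subset of $\Omega$ is admissible. If $p=1$ and $K$ is unimodal, every compact subset of $\{|q|<1/2\}$ is admissible.*

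*(ii) Let $\mathcal Q$ be admissible and $B_d=(\mathbf I-q\mathbf S_d^*)^{-1}\mathbf S_d^*$. The following holds for all $d$ and $q\in\mathcal Q$, on events that depend only on the order statistics and have probability tending to one. We can write $B_d=U_dV_d^\dagger$, where $U_d$ and $V_d$ have countably many columns, all in $\mathcal V$, have norms at most $C$, and have rows of squared length at most $Cb$. The factor $V_d$ is free of $q$, $U_d$ is analytic in $q$, and permuting the sample permutes their rows. Moreover, uniformly on $\mathcal Q$,*

$$N^{-1}\sum_d\operatorname{tr}B_d\to\beta,\qquad N^{-1}\sum_d\|B_d\|_F^2\to\kappa .$$

**Proof:** We drop the index $d$, all estimates being uniform in it. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that each empirical distribution function is within $2(\log n/n)^{1/2}=o(h)$ of its target. Then

$$\frac1{nh}\sum_l\psi\Big(\frac{X_l-x}h\Big)=\int\psi(u)f(x+hu)\,du+o(1), \tag{7}$$

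uniformly over $x$ and over $\psi$ with bounded support and uniformly bounded variation.

Let $k_j(u)=u^jK(u)$ and $[\mathbf K_j]_{il}=(nh)^{-1}k_j((X_l-X_i)/h)$, and let $\hat\mu_j(X_i)$ be the $i$th row sum of $\mathbf K_j$. Then $\mathbf S=\mathbf D_0\mathbf K_0+\mathbf D_1\mathbf K_1$ with diagonal $\mathbf D_0,\mathbf D_1$. Their entries are $1/\hat\mu_0$ and $0$ if $p=0$, and $(\hat\mu_2,-\hat\mu_1)/(\hat\mu_0\hat\mu_2-\hat\mu_1^2)$ if $p=1$. By (7), these entries are bounded. They equal $1/f(X_i)+o(1)$ and $o(1)$ when $X_i$ is at least $h$ from the boundary.

*Factorization.* Expand $h^{-1}k_j(x/h)=\sum_mc_me^{2\pi\mathrm imx/L}$, with $L=1$ on the circle and $L=2$ on the interval. We have $|c_m|\le C$. Since $k_j$ is Lipschitz, Parseval's identity gives $\sum(1+h^2m^2)|c_m|^2\le C/h$, so that $\sum|c_m|\le C/h$ by the Cauchy–Schwarz inequality.

With $\Phi_{im}=(|c_m|/n)^{1/2}e^{-2\pi\mathrm imX_i/L}$, we get $\mathbf K_j=\Phi\operatorname{diag}(\operatorname{sgn}c_m)\Phi^\dagger$. The rows of $\Phi$ have squared length at most $Cb$, and $\|\mathrm E\Phi^\dagger\Phi\|\le C$ by Parseval's identity. Also, $\Phi^\dagger\Phi$ is a sum of $n$ independent terms of Frobenius norm at most $Cb$. By the bounded differences inequality, it is within $Cb\sqrt{n\log n}=o(1)$ of its mean with probability at least $1-n^{-2}$. Thus $\|\Phi\|\le C$ and $\|\mathbf K_j\|\le C$.

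Since $\mathbf S\mathbf 1=\mathbf 1$, we have $\mathbf S^*=\mathbf C\mathbf S\mathbf C$, and $(\mathbf I-q\mathbf S^*)^{-1}=\mathbf C(\mathbf I-q\mathbf S)^{-1}$ on $\mathcal V$. Joining the factors for $j=0,1$ and centering their columns gives $\mathbf S^*=U^0V^\dagger$ with the required bounds. The matrix

$$U=(\mathbf I-q\mathbf S^*)^{-1}U^0=U^0\{\mathbf I+qV^\dagger(\mathbf I-q\mathbf S^*)^{-1}U^0\}$$

inherits these bounds.

*Admissibility.* If $p=0$, then $\mathbf S$ is stochastic, and it is similar to a symmetric matrix through a diagonal matrix with bounded condition number. Its resolvent is therefore bounded on compact sets disjoint from $[-1,1]$. On the circle, the smoothers with $p=0$ and $p=1$ differ by $o(1)$ in norm. This proves the first part of (i).

Now let $p=1$ and let $K$ be unimodal. A weighted least squares line has no larger weighted norm than the data, so that

$$(\hat\mu_0-\hat\mu_1^2/\hat\mu_2)(X_i)\,|[\mathbf Sg]_i|^2\le\sum_l[\mathbf K_0]_{il}|g_l|^2 .$$

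The limiting ratio $\mu_1^2/(\mu_0\mu_2)$ is largest at an end point, where it equals $3(\mathrm EA)^2/(4\mathrm EA^2)\le3/4$. Summing over $i$ and using the symmetry of $\mathbf K_0$ shows that $\mathbf S$ has norm at most $2+o(1)$ for the inner product with weights $\hat\mu_0(X_i)$. A Neumann series completes the proof of (i).

*Traces.* Let $\tilde S_{il}=[\mathbf K_0]_{il}\{f(X_i)f(X_l)\}^{-1/2}$. This matrix is symmetric and nonnegative with row sums at most $1+o(1)$, so that $\|\tilde S\|\le1+o(1)$. By (7) and induction on $j$,

$$[\tilde S^j]_{il}=\{nhf(X_i)\}^{-1}\{K^{*j}((X_l-X_i)/h)+o(1)\}$$

when $X_i$ is at least $jh$ from the boundary, and all entries are $O(b)$. Hence $h\operatorname{tr}\tilde S^j\to K^{*j}(0)=\int x^jd\nu$ for $j\ge1$. By polynomial approximation, $h\operatorname{tr}\{\tilde S^2g(\tilde S)\}\to\int x^2g\,d\nu$, uniformly over compact families of functions $g$ continuous near $[-1,1]$.

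Only $O(nh)$ rows are affected by the boundary, so that $\|\mathbf S-\tilde S\|_F^2=o(1/h)$ and $h\operatorname{tr}\mathbf S\to K(0)$. The resolvent identity shows that $B^0=(\mathbf I-q\mathbf S)^{-1}\mathbf S$ is within $o(h^{-1/2})$ of $(\mathbf I-q\tilde S)^{-1}\tilde S$ in Frobenius norm. Finally, $\operatorname{tr}B^0=\operatorname{tr}\mathbf S+q\operatorname{tr}(\mathbf SB^0)$, and $B=\mathbf CB^0$ is a bounded rank-one perturbation of $B^0$. Therefore

$$h\operatorname{tr}B\to\int\frac{x\,d\nu}{1-qx},\qquad h\|B\|_F^2\to\int\frac{x^2d\nu}{|1-qx|^2},$$

and we sum over $d$. ■

**Lemma A.2** *Let $G$ be an $n\times n$ matrix with zero row sums, column sums and trace. Let $\zeta_{ij}$ be fixed vectors of norm at most one in a Hilbert space, and let $\pi$ be a uniform random permutation. For every integer $m\ge1$,*

$$\mathrm E\Big\|\sum_{i,j}G_{ij}\zeta_{\pi(i)\pi(j)}\Big\|^{2m}\le C_m\|G\|_F^{2m}.$$

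**Proof:** Expanding gives a sum over $4m$ indices. Each term is a product of $2m$ entries of $G$ or $\bar G$, multiplied by a number of modulus at most one that depends only on which indices coincide. By Möbius inversion on partitions, the total is a linear combination, with coefficients bounded in terms of $m$, of sums in which some indices are identified and the resulting variables range freely.

If some variable occurs in only one factor, summing over it produces a row sum, a column sum or the trace, and the sum vanishes. Otherwise every variable occurs in at least two factors. Applying the Cauchy–Schwarz inequality to one variable at a time then bounds the sum by $\|G\|_F^{2m}$. ■

**Lemma A.3** *Let $\gamma>0$ and $|w|=1$, let $q$ solve (5), and put $r=|z|$.*

*(i) $(\ell(r)-\tau)(1-r^2)=\chi|a|^2$.*

*(ii) If $|s|\le2$ then $\chi\ge\gamma J(K)$, with strict inequality if $|s|<2$.*

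*(iii) If $w=1$ and $\Theta\le1$, then $\Theta<1$ and $0<q<1$.*

*(iv) If $w\ne1$, $\chi\ge0$, $r\le1$ and $\Theta\le1$, then $|s|\ne2$.*

**Proof:** We have $\beta=\chi-\kappa+\bar s\kappa$ and $a=s(1-z)$, so that

$$z=w\exp\{-a(\chi-\kappa)-\tau(1-z)\}. \tag{8}$$

Take moduli and use $2\operatorname{Re}a=|a|^2$ and $\kappa|a|^2=\tau|1-z|^2$. This gives $-2\log r=\chi|a|^2+\tau(1-r^2)$, which is (i).

For (ii), write

$$|1-qx|^2-(1+x)^2=x\{x(|q|^2-1)-2(1+\operatorname{Re}q)\}.$$

The expression in braces is linear in $x$. It equals $|s|^2-4$ at $x=1$ and $-|1+q|^2$ at $x=-1$. Hence $x/|1-qx|^2\ge x/(1+x)^2$ on $(-1,1]$, strictly if $|s|<2$ and $x\ne0$.

For (iii), the convex function $|1-qx|^2$ lies below its chord $1-x+|s|^2x$ on $[0,1]$ and above it for $x<0$. Thus

$$\chi-\kappa+\tau=\gamma\int x\,\frac{1-x+|s|^2x}{|1-qx|^2}\,d\nu\ge\gamma K(0)>0.$$

At $w=1$ we have $\Theta=\tau$, and (5) reads $(1-\tau)/s=(\chi-\kappa+\tau)+(1-\tau)$. If $\tau\le1$, this forces $\tau<1$ and $0<s<1$.

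For (iv), suppose that $|s|=2$. By conjugation we may take $w=e^{\mathrm i\theta}$ with $0<\theta\le\pi$. Let $\sigma=\sin(\theta/2)$. Then $|1-z|=\sigma$, so that $r\ge1-\sigma$ and $\psi=\arg z$ satisfies $|\psi|\le\theta/2$. Taking arguments in (8) shows that

$$\theta+(\chi-\kappa)\sin\theta-(\psi-\tau r\sin\psi)\in2\pi\mathbb Z .$$

Since $\tau r\le\ell(r)r\le1$, the last bracket has modulus at most $\theta/2$. The left side therefore lies in $(0,2\pi)$, a contradiction, provided that

$$\chi\sin\theta<\pi/2,\qquad \kappa\sin\theta<\theta/2 .$$

These inequalities are trivial if $\theta=\pi$. Otherwise let $g=\sqrt{1-\sigma^2}\,\log\{1/(1-\sigma)\}$. For $0<y\le1$ we have $\sqrt y\log(1/y)\le\min(1-y,2/e)$, so that $g\le\sigma\sqrt{1+\sigma}$ and $g<1.05$. By (i), $\chi|a|^2\le-2\log r$, whence $\chi\sin\theta\le g/\sigma\le\sqrt2<\pi/2$.

Next, $\kappa=\tau/4\le\ell(1-\sigma)/4$, whence $\kappa\sin\theta\le g/(2-\sigma)$. We compare this with $\theta/2=\arcsin\sigma$. If $\sigma\le3/4$, then $\sqrt{1+\sigma}<1.33<(2-\sigma)(1+\sigma^2/6)$, so that $g/(2-\sigma)<\sigma+\sigma^3/6\le\arcsin\sigma$. On $[3/4,1]$, the function $1.05/(2-\sigma)$ starts at $0.84<\arcsin(3/4)$ and has a smaller derivative than $\arcsin\sigma$. ■

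**Proof of Theorem 2.1:** By Theorem 2.6 and Lemma A.1(i), Theorem 2.5 applies to the disc $|w|\le1/\rho$ for some $\rho<1$. By (2), the spectral radius of $\mathbf T$ is at most $\rho$ with probability tending to one. Also $\|\mathbf H(w)\|_F\le C\sqrt n$ on the disc, and Cauchy's estimate for the coefficients in (4) gives the remaining bound. ■

**Proof of Theorem 2.2:** Put $w=-t$ and $q=-y$, with $0<t\le1$. Equation (5) becomes

$$\frac y{1+y}=\frac t{1+t}\big\{1-e^{-(1+t)\beta}\big\}.$$

The left side increases in $y$ and the right side decreases. Comparing them at $y=0$ and $y=t$ gives a unique root $y(t)\in(0,t)$, which is continuous in $t$. As $t\to0$, $z\to0$ and hence $\Theta\to0$.

At $t=1$ the equation is $\operatorname{artanh}y=\beta$. Since $\gamma>\gamma_*$, we have $y(1)>y_*$ and so $\chi<0$. As $|z|=(1-y)/(1+y)<1$, Lemma A.3(i) gives $\Theta>1$. There is thus a first $t_*<1$ at which $\Theta=1$, and $v\to\infty$ as $t\uparrow t_*$.

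Choose $\lambda\in(1,1/t_*)$ and any $c>0$. If $\|\mathbf R_k\|_F\le c\lambda^k\sqrt n$ for all $k$, the series (4) converges for $|w|\le t_*$ and gives

$$\|\mathbf H(-t)\|_F\le2c\sqrt n/(1-\lambda t_*),\qquad t<t_* .$$

Fix $t<t_*$ with $\sqrt v>2c/(1-\lambda t_*)$. By (6) and Lemma A.1(i), Theorem 2.5 applies to a small disc around $-t$. The displayed bound therefore has probability tending to zero. ■

**Proof of Theorem 2.3:** The function $g(x)=x/(1+x)^2$ has $g''(x)=(2x-4)/(1+x)^4<0$ on $(-1,1]$. Khinchine's representation gives $\phi_K(\omega)=\mathrm E\operatorname{sinc}(A\omega)$, where $A\le1$, and $A$ is not constant because $K$ is continuous. By (3), $\int_0^Tg(\operatorname{sinc}A\omega)\,d\omega\ge0$ for every $T$. Hence

$$\int_0^Tg(\phi_K(\omega))\,d\omega\ge\int_0^T\{g(\phi_K(\omega))-\mathrm Eg(\operatorname{sinc}A\omega)\}\,d\omega .$$

By Jensen's inequality, the integrand on the right is nonnegative, and it is positive on $(0,\pi)$. Let $T\to\infty$. ■

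**Proof of Theorem 2.4:** By Theorem 2.3, the solution of Theorem 2.6 exists. On $|w|=1$, Lemma A.3(i) shows that $|z|\le1$ as long as $|q|\le1/2$, because $\chi>0$ there by part (ii). Equation (5) then gives $|q|\le|s\beta|$.

The numbers $c_j=K^{*j}(0)$ decrease, since each $K^{*j}$ is largest at zero. For $|q|<1$, therefore,

$$|s\beta|=\gamma\Big|c_1-\sum_{j\ge1}q^j(c_j-c_{j+1})\Big|\le\gamma K(0)(1+|q|).$$

So $|q|$ cannot equal $1/2$ on the circle when $\gamma K(0)<1/3$. By continuity in $\gamma$ and the maximum principle, $|q|<1/2$ on the closed unit disc. Lemma A.1(i) now allows us to repeat the proof of Theorem 2.1. ■

**Proof of Theorem 2.5:** Enlarge $\mathcal D$ slightly, and condition on order statistics for which Lemma A.1(ii) holds. The ranks of the covariates are independent uniform permutations. Let $\mathcal F_t$ be generated by the first $t$ of them. The constant vectors decouple, so we let all $n\times n$ matrices act on $\mathcal V$ and write $S_d$ for $\mathbf S_d^*$.

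*Step 1: a finite-sample root.* Let $\delta_d=\operatorname{tr}B_d/N=O(b)$. By Lemma A.1, the analytic function

$$\frac qs-\frac wa\Big\{1-\prod_d(1+a\delta_d)^{-1}\Big\}$$

converges uniformly to $\Psi$, the singularity at $a=0$ being removable. By (6) and Rouché's theorem, it has a root that is analytic near $\mathcal D$ and converges uniformly to $q(w)$. From now on $q$ denotes this root, and $s$, $z$ and $B_d$ are computed from it. The numbers $z_t=z\prod_{d\le t}(1+a\delta_d)$ then satisfy $z_D=w$.

*Step 2: a recursion.* Set $H_0=sI$. Given $H=H_{t-1}$, write $U,V,B,\delta$ for $U_t,V_t,B_t,\delta_t$, and define

$$Z=H-sI,\qquad F=H-aI,\qquad W=V^\dagger ZU,\qquad \Gamma=HU(I+W)^{-1}V^\dagger F,$$

$$H_t=(H-\Gamma)\{I-\delta(F-\Gamma)\}^{-1}. \tag{9}$$

We claim that if both inverses exist at every step, for all $w$ in a disc, then $\mathbf M(w)$ is invertible there and $H_D=\mathbf H(w)$.

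First exclude the finitely many $w$ for which $a=0$ or some $I-wS_d$ is singular. Put $A_d=(I-wS_d)^{-1}S_d$ and $L_t=(I-aA_t)\cdots(I-aA_1)$. The matrix $\mathbf M_0=\mathbf M(w)-w\mathbf S_{vec}\boldsymbol\Sigma$ is block lower triangular, and forward substitution gives $\boldsymbol\Sigma\mathbf M_0^{-1}\mathbf S_{vec}=(I-L_D)/a$. Hence

$$\det\mathbf M(w)=\det\{(I-wL_D)/a\}\prod_d\det(I-wS_d),$$

and $\mathbf H(w)=a(I-wL_D)^{-1}$ whenever this determinant is nonzero.

We check by induction that $H_t^{-1}=(I-z_tL_t)/a$. This holds at $t=0$ because $1-z=a/s$. If it holds at $t-1$, then

$$(I-z_{t-1}L_t)/a=(I+A_tF)H^{-1},\qquad I+A_tF=(I-wS_t)^{-1}(I-qS_t)(I+BZ).$$

The inverse of $(I+A_tF)H^{-1}$ is $H-H(I+BZ)^{-1}BF=H-\Gamma$. Replacing $z_{t-1}$ by $z_t=(1+a\delta)z_{t-1}$ then yields (9). Taking determinants along the way,

$$\det\mathbf M(w)=s^{-N}\prod_t\det(I-qS_t)\det(I+BZ)\det\{I-\delta(F-\Gamma)\},$$

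with each factor evaluated at step $t$. This identity extends by continuity to the excluded $w$, and its right side is nonzero. The claim follows.

*Step 3: trace and Frobenius norm.* Fix $w$. Let $\Lambda=n^{\eta/10}$ and $\xi=b\sqrt n$, so that $n^{-1/2}\le\sqrt b\le\xi\le n^{-\eta}$. Put $e_t=\operatorname{tr}H_t/N-s$ and $v_t=\|H_t\|_F^2/N$. Call time $t$ *good* if $H_t$ is defined and

$$\|H_t\|\le\Lambda,\qquad |e_t|\le\xi\Lambda^4,\qquad v_t\le v+1 .$$

Suppose that time $t-1$ is good. Let $\mathcal G_t$ be the event that, for all $P,Q\in\{U,V\}$ and $G\in\{Z,H^\dagger H,FF^\dagger,FH,FH^\dagger H\}$, the matrix

$$P^\dagger GQ-N^{-1}(\operatorname{tr}G)P^\dagger Q$$

has Frobenius norm and absolute trace at most $b\Lambda\|G\|_F$. Each $G$ is $\mathcal F_{t-1}$-measurable. Apply Lemma A.2 to $G-N^{-1}(\operatorname{tr}G)\mathbf C$, taking for $\zeta_{ij}$ the outer or inner products of the rows of $P$ and $Q$, divided by $Cb$. This shows that $P(\mathcal G_t^c\mid\mathcal F_{t-1})$ is smaller than any power of $1/n$.

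On $\mathcal G_t$ we have

$$\|W\|\le C(|e_{t-1}|+\xi\Lambda),\qquad \|HU\|+\|V^\dagger F\|\le C,\qquad \|HU\|_F^2+\|V^\dagger F\|_F^2\le Cnb. \tag{10}$$

Thus $H_t$ is defined, $\|\Gamma\|\le C$ and $\|\Gamma\|_F\le C\sqrt{nb}$. Let $\Gamma'=\Gamma-HBF=HU\{(I+W)^{-1}-I\}V^\dagger F$. Expanding (9) gives

$$H_t-H=-\Gamma+\delta HF+\mathcal R=-H(B-\delta I)F-\Gamma'+\mathcal R, \tag{11}$$

where $\mathcal R=\delta(\Gamma^2-\Gamma F-H\Gamma)+O(b^2\Lambda^3)$ in operator norm. In particular, $\|\mathcal R\|_F\le Cb\sqrt n\,\xi\Lambda^3$.

On $\mathcal G_t$, $|\operatorname{tr}\{FH(B-\delta I)\}|\le Cnb\,\xi\Lambda^2$, and $|\operatorname{tr}\Gamma'|\le Cnb\|W\|$ by (10). Therefore

$$|e_t-e_{t-1}|\le Cb(|e_{t-1}|+\xi\Lambda^3). \tag{12}$$

In the same way, $\operatorname{tr}\{H^\dagger(H_t-H)\}=O(nb\,\xi\Lambda^5)$ and $\|H_t-H+HBF\|_F\le C\sqrt{nb}\,\xi\Lambda^4$. Furthermore, on $\mathcal G_t$,

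$$\|HBF\|_F^2=\operatorname{tr}\{U^\dagger H^\dagger HU\cdot V^\dagger FF^\dagger V\}=v_{t-1}\frac{\|F\|_F^2}N\|B\|_F^2+O(nb\,\xi\Lambda^2).$$

Since $s-a=sz$, we have $\|F\|_F^2/N=v_{t-1}-|s|^2(1-|z|^2)+O(|e_{t-1}|)$. Altogether,

$$v_t-v_{t-1}=\frac{\|B_t\|_F^2}N\,v_{t-1}\{v_{t-1}-|s|^2(1-|z|^2)\}+O(b\,\xi\Lambda^5). \tag{13}$$

This is an Euler scheme for $y'=y\{y-|s|^2(1-|z|^2)\}$ with $y(0)=|s|^2$. The step sizes are $O(b)$ and their total tends to $\kappa$. The solution is nondecreasing, and its value at time $\kappa$ tends to $v$, which is finite because $\Theta<1$.

Recall that $Db\le C$. As long as the earlier times are good and $\mathcal G_1,\dots,\mathcal G_t$ occur, Gronwall's inequality applied to (12) and (13) gives

$$|e_t|\le C\xi\Lambda^3,\qquad v_t=y\Big(N^{-1}\sum_{d\le t}\|B_d\|_F^2\Big)+O(\xi\Lambda^5). \tag{14}$$

For large $n$, time $t$ can therefore fail to be good only through $\|H_t\|>\Lambda$.

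*Step 4: operator norm.* Write $\|X\|_m=(\mathrm E\operatorname{tr}|X|^m)^{1/m}$ and $\mathrm E_j=\mathrm E(\cdot\mid\mathcal F_j)$. The Burkholder inequality of Junge and Xu [8] states that, for matrix martingale differences $x_j$ and $m\ge2$,

$$\Big\|\sum x_j\Big\|_m\le C_m\Big\{\Big\|\Big(\sum\mathrm E_{j-1}x_jx_j^\dagger\Big)^{1/2}\Big\|_m+\Big\|\Big(\sum\mathrm E_{j-1}x_j^\dagger x_j\Big)^{1/2}\Big\|_m+\Big(\sum\|x_j\|_m^m\Big)^{1/m}\Big\},$$

with $C_m$ free of the dimension.

Let $\iota_j$ indicate that all times before $j$ are good and that $\mathcal G_1,\dots,\mathcal G_{j-1}$ occur. With the quantities of step $j$, put $\bar\Gamma_j=\iota_j1_{\mathcal G_j}\Gamma$ and

$$\bar H_t=H_0+\sum_{j\le t}\{-\bar\Gamma_j+\iota_j\delta HF+\iota_j1_{\mathcal G_j}\mathcal R\}.$$

By (11), $\bar H_t=H_t$ when $\iota_t1_{\mathcal G_t}=1$. Averaging over a permutation turns a matrix on $\mathcal V$ into a multiple of the identity. Hence $\mathrm E_{j-1}B=\delta I$, while $\mathrm E_{j-1}UU^\dagger$ and $\mathrm E_{j-1}VV^\dagger$ are at most $CbI$. By (10) and the Cauchy–Schwarz inequality,

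$$\|\mathrm E_{j-1}\bar\Gamma_j-\iota_j\delta HF\|\le C\Lambda^2(b\,\xi\Lambda^4+n^{-10})\le Cb,$$

$$\mathrm E_{j-1}\bar\Gamma_j\bar\Gamma_j^\dagger\preceq Cb\,\iota_jHH^\dagger,\qquad \mathrm E_{j-1}\bar\Gamma_j^\dagger\bar\Gamma_j\preceq Cb\,\iota_jF^\dagger F .$$

We also have $\|\bar\Gamma_j\|\le C$ and $\|\iota_j1_{\mathcal G_j}\mathcal R\|_m\le Cb(n^{1/m}+\|\bar H_{j-1}\|_m)$. Apply the Burkholder inequality to $x_j=\bar\Gamma_j-\mathrm E_{j-1}\bar\Gamma_j$ and the triangle inequality to the other terms. This gives

$$\|\bar H_t\|_m^2\le C_m\Big(n^{4/m}+b\sum_{j<t}\|\bar H_j\|_m^2\Big).$$

By Gronwall's and Markov's inequalities, $P(\|\bar H_t\|>\Lambda)\le C_mn^2\Lambda^{-m}$ for every $m$. So, outside an event of probability smaller than any power of $1/n$, all times are good, all $\mathcal G_t$ occur and (14) holds.

*Step 5: uniformity in $w$.* With probability tending to one, this conclusion holds at every point of a grid of mesh $n^{-10}$ in $\mathcal D$. Let $\mathcal D_t$ be the concentric open disc with radius reduced by $tn^{-2}$. We show by induction that $H_t$ is analytic on $\mathcal D_t$, with norm at most $n$.

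If this is true of $H_{t-1}$, Cauchy's estimate shows that, at any $w\in\mathcal D_t$, $H_{t-1}$ is within $Cn^{-7}$ of its value at the nearest grid point. The quantities $q$, $U_t$ and $\delta_t$ are uniformly Lipschitz in $w$. Hence $\|H_{t-1}\|\le2\Lambda$ and $\|W\|\le1/2$ throughout $\mathcal D_t$. Both inverses in the recursion exist, and $\|H_t\|\le C\Lambda^2\le n$, which completes the induction.

Since $Dn^{-2}\to0$, the disc $\mathcal D_D$ contains the original disc in its interior. Step 2 gives the invertibility of $\mathbf M(w)$. The two limits follow from (14) on the grid, and elsewhere from Cauchy's estimate. ■

**Proof of Theorem 2.6:** Let $\Omega_0=\{q:|1-q|<2\}\setminus[1,3)$, a simply connected subset of $\Omega$. At $\gamma=0$ the solution is $q=0$, with $\Theta=0$. By (6) and the implicit function theorem, it can be continued in $\gamma$, analytically in $w$ near the closed unit disc. Let $\gamma_1>0$ be the supremum of the loads up to which this is possible with $q\in\Omega_0$ and $\Theta<1$. Suppose that $\gamma_1<\infty$.

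Consider a sequence with $|w|=1$ and $\gamma\uparrow\gamma_1$, along which $w$ and $q$ converge. By Lemma A.3(i) and (ii), $\chi>0$ and $|z|\le1$. Using $\ell(r)\le1+\log r^{-2}$ and $|a|\le2|s|$, we get

$$\tau\le1+2\operatorname{Re}(a\beta)\le1+4|s\beta| .$$

On the other hand, $|\beta|\le\gamma K(0)+|q|\{\gamma R(K)\kappa\}^{1/2}$. Hence $\tau\le C(1+\sqrt\tau)$, and $\tau$ is bounded.

The limit of $q$ cannot lie in $(1,3]$. If it did, $1-q\phi_K$ would tend to a Lipschitz function with a zero, and Fatou's lemma would give $\tau\to\infty$.

Nor can the limit be $1$. Indeed, (5) and $|z|\le1$ give $|q|\le|s\beta|$. The frequencies $|\omega|\le\epsilon$ contribute at most $C\sqrt{\epsilon\tau}$ to $|s\beta|$, and for fixed $\epsilon$ the others contribute $O(|s|)$. So $q\to1$ would imply $s\beta\to0$, a contradiction.

The limit thus solves (5), with $|s|\le2$, $\chi\ge0$, $|z|\le1$ and $\Theta\le1$. If the limit of $w$ is $1$, Lemma A.3(iii) gives $q\in\Omega_0$ and $\Theta<1$. Otherwise part (iv) gives $q\in\Omega_0$, part (ii) gives $\chi>0$, and part (i) gives $\Theta<1$. It follows that, for $|w|=1$ and $\gamma<\gamma_1$, $q$ stays in a compact subset of $\Omega_0$ and $\Theta$ stays bounded away from $1$.

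Both properties extend to $|w|\le1$ by the maximum principle. For $q$, compose with a conformal map of $\Omega_0$ onto the unit disc. For $\Theta$, note that

$$\Theta=\gamma\int_0^1\!\!\int\Big|\frac{sx}{1-qx}\Big|^2|z|^{2t}\,d\nu\,dt$$

is subharmonic in $w$. By (6), $\partial q/\partial\gamma$ is then uniformly bounded. The solution therefore extends to $\gamma_1$ and, by the implicit function theorem, beyond it. This contradicts the definition of $\gamma_1$. ■
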